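# Unit Consistency, Size Functions, and a Converse to Sinkhorn's Theorem

Claude

*Autonomous unpublished manuscript*

**Abstract.** A unit-consistent (UC) generalized inverse can be obtained by alternately normalizing the rows and columns of a matrix before applying the Moore-Penrose inverse. The measures of size for which this always works are determined: among Uhlmann's size functions that are continuous on positive vectors, they are exactly the Orlicz means. The proof rests on a converse to Sinkhorn's theorem. Suppose that $m,n\ge3$, that each row and column is measured by its own strictly increasing homogeneous function, and that every positive $m\times n$ matrix can be scaled to have unit rows and columns. Then, after an increasing change of variable in each element, the scaled matrices are those with zero row and column sums. The monotone size functions for which the iteration always converges are also characterized, as are the Orlicz means whose inverses respect Kronecker products.

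## I. Introduction

A numerical method that is sensitive to units can be protected by a preliminary stage that chooses the units itself. Consider a module that finds positive diagonal matrices $D$ and $E$ for which every nonzero row and column of $DAE$ has size one, takes the Moore-Penrose inverse, and converts back:

$$A\ \to\ \boxed{\text{scale}}\ \to\ DAE\ \to\ \boxed{\text{invert and convert}}\ \to\ E\,(DAE)^{-P}D .$$

When size means the geometric mean of the nonzero magnitudes, the output is Uhlmann's unit-consistent (UC) inverse [1], [2]. A designer may prefer another measure, since one tiny element can drive a geometric mean close to zero. Appendix B of [1] allows for this. It gives axioms for a *size function*, proposes to use such functions in Sinkhorn's alternating normalization, and suggests a family $s_{a,b}$ that is continuous at zero elements. It does not determine which size functions make the module work.

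There is reason to expect that few do. An $m\times n$ matrix must satisfy $m+n$ conditions, but its scalings have at most $m+n-1$ effective parameters. In Sinkhorn's theorem [3] the extra condition holds because row sums and column sums have the same total. A similar conservation law underlies scaling by products [4], by $p$-norms (see the survey [5]), and by the implicit normalizations of convex-regularized optimal transport [6]. These results start from a quantity that is additive over the elements and deduce that a scaling exists.

The first goal of this paper is to prove the reverse implication. For strictly increasing measures of size, and at least three rows and columns, solvability for all positive matrices forces an additive conservation law. Symmetry, convexity and smoothness are not assumed. In particular, for $n\ge3$, a strictly convex symmetric norm can equilibrate every positive $n\times n$ matrix only if the positive part of its unit sphere has an equation $\sum_i\varphi(u_i)=0$.

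The local step uses the theory of consistent aggregation developed by Nataf [7], Gorman [8] and Maksa [9]. The reduction of matrix scaling to that theory, and the passage from local to global additivity in this setting, appear to be new.

The second goal is to use this converse to classify size functions, assuming only continuity on positive vectors in addition to Uhlmann's axioms. The family $s_{a,b}$ turns out to fail throughout its proposed range $a,b>0$. For $a\le0\le a+b$, however, the same formula gives UC inverses. These and Uhlmann's inverse are the only ones in the classification that respect Kronecker products.

Section II fixes terminology and shows two ways in which the module can fail. Section III proves the converse to Sinkhorn's theorem. Section IV gives a convergence criterion for monotone size functions, and Section V classifies the size functions that yield a UC inverse. Sections VI and VII apply the results to Kronecker products and Ky Fan norms. Section VIII discusses their scope.

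## II. Size Functions and Diagonal Scalings

A *line* of a matrix is a row or a column. A *scaling* of $A$ is a matrix $DAE$ with $D$ and $E$ positive diagonal.

**Definition II.1.** A *gauge* of length $k$ is a continuous function $g:(0,\infty)^k\to(0,\infty)$ with $g(tu)=t\,g(u)$ for $t>0$. It is *monotone* if it is nondecreasing in each argument, and *strictly monotone* if it is strictly increasing in each argument.

**Definition II.2.** A *size function* $s$ consists of one permutation-invariant gauge of each length, with $s[1]=1$ and $s[u,\dots,u]=s[u]$ for every positive vector $u$. The size of any other nonzero vector is the size of the list of magnitudes of its nonzero elements.

These are the permutation-invariant size functions of [1], with continuity on positive vectors added. Monotonicity is not required. The examples in [1] are the geometric mean $s_\times$, the power means $s_p$, and the Gini means

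$$s_{a,b}[u]=\left(\frac{\sum_i|u_i|^{a+b}}{\sum_i|u_i|^{a}}\right)^{1/b},\qquad b>0. \tag{1}$$

The sums run over the nonzero elements, and [1] takes $a>0$.

A matrix is *balanced* if every nonzero line has size one. A balanced scaling of $A$ is a *balanced form* of $A$. *The iteration* divides each nonzero row by its size, then each nonzero column by its size, and repeats. It *converges* if the accumulated factors tend to positive diagonal matrices $D$ and $E$. In that case $DAE$ is balanced, and

$$A^{-s}\doteq E\,(DAE)^{-P}D \tag{2}$$

satisfies $AA^{-s}A=A$ and $A^{-s}AA^{-s}=A^{-s}$. Unit consistency is the further requirement that

$$(D_0AE_0)^{-s}=E_0^{-1}A^{-s}D_0^{-1} \tag{3}$$

for all nonsingular diagonal $D_0$ and $E_0$.

The axioms do not ensure convergence. Take the strictly monotone size function $s=(s_1+\max)/2$ and

$$A=\begin{bmatrix}1&5\\5&1\\4&4\end{bmatrix}.$$

Every row has size $4$ and every column has size $25/6$. The iteration merely alternates between two multiples of $A$, and its factors diverge.

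Convergence, in turn, does not ensure unit consistency. Take $s=s_{1,1}$ and

$$A=\begin{bmatrix}6&-6&2&2\\3&3&6&6\end{bmatrix},\qquad 
A'=\begin{bmatrix}6&-6&3&3\\2&2&6&6\end{bmatrix}.$$

Every line of both matrices has size $5$, so Eq. (2) returns their Moore-Penrose inverses. Since $A'=\operatorname{diag}(\tfrac32,1)\,A\,\operatorname{diag}(\tfrac23,\tfrac23,1,1)$, Eq. (3) requires these inverses to have the same $(1,1)$ element. The actual values are $13/184$ and $17/246$.

The analysis is simplest in logarithms. The *table* of $A$ has elements $x_{ij}=\log|a_{ij}|$, with blanks in place of zeros. A gauge $g$ becomes a *center*

$$T(x)=\log g(e^{x_1},\dots,e^{x_k}),\qquad T(x+c\mathbf 1)=T(x)+c,$$

and $x$ is *null* if $T(x)=0$. A scaling assigns a number $p_v$ to each line $v$, rows and columns having distinct labels, and produces the table

$$(X^p)_{ij}=x_{ij}+p_i-p_j .$$

A monotone center satisfies $|T(x)-T(y)|\le\|x-y\|_\infty$. For a strictly monotone center, null vectors with $x\le y$ elementwise must be equal.

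## III. A Converse to Sinkhorn's Theorem for Elemental-Nonzero Matrices

In this section every line has its own strictly monotone gauge, and a table is balanced when each line is null for its own center. Weights and prescribed line sizes are covered, since they can be absorbed into the gauges.

Two lines are *adjacent* if they meet in a nonblank element. Components refer to the resulting bipartite graph.

**Lemma III.1.**

1. If $X$ and $X^p$ are both balanced, then $p$ is constant on each component. In particular, a table has at most one balanced form.
2. If a table without blanks has a balanced form, and all of its lines except possibly one are null, then it is balanced.

*Proof.* Suppose that line $v$ is null in both $X$ and $X^p$, and that $p_v$ is the largest or smallest value of $p$ on its component. The two versions of the line are then comparable elementwise, hence equal. Thus $p_w=p_v$ for every $w$ adjacent to $v$. This proves the first claim.

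For the second, let $X^p$ be the balanced form. If $p$ is not constant, its sets of maximizers and minimizers are disjoint, so one of them avoids the exceptional line. That set is closed under adjacency and therefore contains every line, a contradiction. ∎

From now until the end of the section, tables are $m\times n$ without blanks, and $m,n\ge3$. Let $\mathcal B$ be the closed set of balanced tables, and let $\mathcal Z$ be the space of tables whose line sums are all zero. The orthogonal complement of $\mathcal Z$ consists of the tables $(p_i-p_j)$. Hence the fibers of the orthogonal projection $\pi$ onto $\mathcal Z$ are exactly the scaling classes.

The second part of Lemma III.1 leads to a functional equation whose solution is known.

**Theorem III.2** (Maksa [9]; see also [7], [8]). Let $k,l\ge2$, and let $Y$ range over a product of $kl$ open intervals. Suppose that

$$H(Y)=G\big(F_1(Y_{1\cdot}),\dots,F_k(Y_{k\cdot})\big)=F\big(G_1(Y_{\cdot1}),\dots,G_l(Y_{\cdot l})\big),$$

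where all the functions are real-valued, continuous and strictly monotone in each variable, and the outer functions are defined on the products of the ranges of the inner ones. Then

$$H(Y)=\chi\Big(\sum_{i,j}\psi_{ij}(y_{ij})\Big)$$

for some continuous strictly monotone functions $\chi$ and $\psi_{ij}$.

**Definition III.3.** A *chart* consists of open intervals $J_{ij}$ and continuous strictly increasing functions $\psi_{ij}:J_{ij}\to\mathbb R$ such that the box $\Omega=\prod J_{ij}$ meets $\mathcal B$ and

$$\mathcal B\cap\Omega=\{Y\in\Omega:\ \psi(Y)\in\mathcal Z\},\qquad \psi(Y)\doteq\big(\psi_{ij}(y_{ij})\big).$$

A chart maps $\mathcal B\cap\Omega$ homeomorphically onto an open subset of $\mathcal Z$. If $\psi$ is a chart, then so is $c\psi+Z$ for $c>0$ and $Z\in\mathcal Z$.

**Lemma III.4.** If every table has a balanced form, then every $X\in\mathcal B$ lies in the box of a chart. Furthermore, any two charts at $X$ are related near $X$ by $\tilde\psi=c\psi+Z$, with unique $c>0$ and $Z\in\mathcal Z$.

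*Proof.* By continuity and strict monotonicity, any vector close to the first $n-1$ elements of row $i$ of $X$ has exactly one completion to a null row. Denote the completing element by $F_i$. It is continuous and strictly decreasing in each of the other elements. Define $G_j$ in the same way for column $j$.

Let $Y$ range over a small open box around the upper-left $(m-1)\times(n-1)$ block of $X$. Complete its rows with the $F_i$ and its columns with the $G_j$, and choose the corner element to make the last column null. Lemma III.1 shows that the last row is null too. The corner element is therefore

$$H(Y)=G_n(F_1,\dots,F_{m-1})=F_m(G_1,\dots,G_{n-1}).$$

Theorem III.2 gives $H=\chi\big(\sum_{i<m,\,j<n}\psi_{ij}\big)$. After a change of signs, $\chi$ may be taken increasing. The $\psi_{ij}$ are then increasing because $H$ is.

Holding all rows but the $i$th fixed shows that $F_i$ is a continuous strictly decreasing function of $\sum_{j<n}\psi_{ij}$. The corresponding statement holds for $G_j$. Thus the equations

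$$\psi_{in}(F_i)=-\sum_{j<n}\psi_{ij},\qquad \psi_{mj}(G_j)=-\sum_{i<m}\psi_{ij},\qquad \psi_{mn}(H)=\sum_{i<m,\,j<n}\psi_{ij}$$

define continuous strictly increasing functions on the ranges of $F_i$, $G_j$ and $H$, which are open intervals. A table in the resulting box is balanced exactly when it is the completion of its upper-left block. By these equations, that happens exactly when its image under $\psi$ lies in $\mathcal Z$.

The last statement is proved in the Appendix. ∎

The main theorem says that one chart suffices for all of $\mathcal B$.

**Theorem III.5.** Let $m,n\ge3$, and give each row and column a strictly monotone gauge. The following are equivalent:

1. Every positive $m\times n$ matrix has a balanced form.
2. The set $\mathcal B$ is nonempty, and there are open intervals $J_{ij}$ and continuous strictly increasing functions $\psi_{ij}:J_{ij}\to\mathbb R$ such that

$$\mathcal B=\Big\{X\in\prod J_{ij}:\ \sum_j\psi_{ij}(x_{ij})=0\ \text{ for all } i,\quad \sum_i\psi_{ij}(x_{ij})=0\ \text{ for all } j\Big\}. \tag{4}$$

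When these hold, $\psi$ is unique on $\mathcal B$ up to $\psi\mapsto c\psi+Z$ with $c>0$ and $Z\in\mathcal Z$. Moreover, if $\rho_{ij}'=\psi_{ij}$, the balanced form of a table uniquely minimizes $\sum\rho_{ij}(y_{ij})$ among its scalings $Y$ in $\prod J_{ij}$.

*Proof.* Assume (1). The argument has three steps.

*Joining the charts.* By Lemma III.4, $\mathcal B$ is a topological manifold of dimension $\dim\mathcal Z$. By (1) and Lemma III.1, $\pi:\mathcal B\to\mathcal Z$ is a continuous bijection. Invariance of domain makes it a homeomorphism, so $\mathcal B$ is simply connected.

The germs of charts, restricted to $\mathcal B$, form a covering space of $\mathcal B$. Indeed, over the domain of a chart $\psi$ the sheets are the maps $c\psi+Z$, by Lemma III.4. This covering has a global section. In other words, there is a continuous map $\Psi:\mathcal B\to\mathcal Z$ that agrees near each point with some chart.

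*Separating the elements.* Fix $(i,j)$, and let $X,Y\in\mathcal B$ satisfy $x_{ij}=y_{ij}$. It must be shown that $\Psi_{ij}(X)=\Psi_{ij}(Y)$. Choose a point $W$ nearest to $Y$, in Euclidean distance, in the nonempty closed set

$$\{W\in\mathcal B:\ w_{ij}=x_{ij},\ \ \Psi_{ij}(W)=\Psi_{ij}(X)\}. \tag{5}$$

Suppose that $W\ne Y$. Since both tables are balanced, each nonzero line of $Y-W$ contains both signs. Draw an arc from row to column for each positive element of $Y-W$, and from column to row for each negative element. Every line with an incoming arc has an outgoing arc, so there is a directed cycle.

Let $C$ agree with $\operatorname{sign}(Y-W)$ on this cycle and vanish elsewhere. Then $C\in\mathcal Z$ and $C_{ij}=0$. Take a chart $\psi$ that agrees with $\Psi$ near $W$. For small $\varepsilon>0$, the table

$$\psi^{-1}\big(\psi(W)+\varepsilon C\big)$$

belongs to the set (5). Its elements on the cycle have moved toward those of $Y$, and its other elements have not moved. This contradicts the choice of $W$. Hence $W=Y$, as required.

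*Identifying the balanced set.* Let $J_{ij}$ be the set of values of $x_{ij}$ on $\mathcal B$. It is an interval because $\mathcal B$ is connected, and the charts show that it is open. The preceding step gives $\Psi_{ij}(X)=\psi_{ij}(x_{ij})$ for a function $\psi_{ij}$ on $J_{ij}$. This function agrees locally with chart functions, so it is continuous and strictly increasing. Thus $\mathcal B$ is contained in the right side of Eq. (4).

Conversely, let $X$ belong to the right side, and let $Y$ be its balanced form. Then $\psi(Y)-\psi(X)\in\mathcal Z$ is orthogonal to $Y-X$:

$$\sum_{i,j}\big(\psi_{ij}(y_{ij})-\psi_{ij}(x_{ij})\big)(y_{ij}-x_{ij})=0 .$$

Each term is positive unless $y_{ij}=x_{ij}$, so $X=Y$. This proves (2).

Now assume (2). Then $\mathcal B$ is homeomorphic to a nonempty open subset of $\mathcal Z$. Since $\pi$ is injective on $\mathcal B$, invariance of domain shows that $\pi(\mathcal B)$ is open. It remains to show that it is closed.

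Fix $B\in\mathcal B$, suppose that $X^p\in\mathcal B$, and put $M=\|X-B\|_\infty$. If two consecutive values of $p$ differ by more than $M$, let $L$ be the set of lines above that gap. The table $W=\psi(X^p)-\psi(B)$ has $w_{ij}>0$ when $i\in L$, $j\notin L$, and $w_{ij}<0$ when $i\notin L$, $j\in L$. At least one such position exists. The total of the rows of $W$ in $L$ therefore exceeds the total of its columns in $L$, contradicting $W\in\mathcal Z$.

Hence $\|X^p-X\|_\infty\le(m+n)M$. Bounded subsets of $\mathcal Z$ thus have bounded preimages in the closed set $\mathcal B$. It follows that $\pi(\mathcal B)$ is closed and equals $\mathcal Z$, which is (1).

For two representations of the form (4), the pair $(c,Z)$ of Lemma III.4 is locally constant on the connected set $\mathcal B$, hence constant. Lastly, $\sum\rho_{ij}(y_{ij})$ is strictly convex, and its gradient $\psi(Y)$ is orthogonal to the scaling directions when $Y$ is balanced. ∎

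For row sums $r_i$ and column sums $c_j$ with common total $t$, Eq. (4) holds with $\psi_{ij}(x)=e^x-r_ic_j/t$. For Uhlmann's scaling it holds with $\psi_{ij}(x)=x$.

With only two rows, solvability need not restrict a gauge at all. Give the first row any strictly monotone center $T$, the second row the center $-T(-x)$, and the columns the arithmetic mean. Every table can then be scaled to have rows $y$ and $-y$ with $T(y)=0$.

**Corollary III.6.** Let $n\ge3$, and measure all lines by one strictly monotone, permutation-invariant gauge with $g(1,\dots,1)=1$. Every positive $n\times n$ matrix has a balanced form if and only if the null vectors are

$$\Big\{x\in J^n:\ \sum_i\psi(x_i)=0\Big\} \tag{6}$$

for some open interval $J\ni0$ and some continuous strictly increasing $\psi$ with $\psi(0)=0$. The interval may be taken to be the set of elements of null vectors, and $\psi$ is then unique up to a positive factor.

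*Proof.* Eq. (6) implies Eq. (4), and the zero table is balanced, which gives sufficiency.

For necessity, take the functions constructed in Theorem III.5 and subtract their values at the zero table. By symmetry all the $J_{ij}$ coincide. Permuting rows and columns gives another representation that vanishes at zero, so $\psi_{\sigma(i)\tau(j)}=c\,\psi_{ij}$. The permutations have finite order, so $c=1$ and all the $\psi_{ij}$ coincide. A vector is null exactly when its circulant table is balanced. This gives Eq. (6), and uniqueness follows from the theorem. ∎

## IV. Convergence for Arbitrary Zero Patterns

This section finds the exact condition under which a monotone size function always produces a finite scaling. Strict monotonicity is not needed.

**Lemma IV.1.** Suppose that the gauges are monotone and that a positive matrix has a balanced form. Then the size of some column of the matrix is at most that of some row, and the size of some row is at most that of some column.

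*Proof.* Let $X^p$ be balanced. Choose $i$ to minimize $p$ among rows and $j$ to minimize it among columns. Monotonicity gives

$$T_j(X_{\cdot j})+p_i-p_j\ \le\ 0\ \le\ T_i(X_{i\cdot})+p_i-p_j .$$

Choosing maximizers gives the other claim. ∎

**Definition IV.2.** Let $T$ be a permutation-invariant center with $T(0)=0$, defined for one length or for all lengths. It is *coherent* if no nonempty finite multiset can be partitioned both into vectors with positive centers and into vectors with negative centers.

**Lemma IV.3.** Let $T$ be coherent and defined on all nonempty lines of $X$. Then $X$ has a balanced form. If $T$ is also monotone, the iteration converges on $X$.

*Proof.* Let $V$ be the set of nonempty lines, which may be assumed nonempty. Define $f_v(p)$ to be the center of line $v$ of $X^p$ if $v$ is a column, and its negative if $v$ is a row. Normalizing line $v$ adds $f_v(p)$ to $p_v$.

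*Existence.* Put $M=\max|x_{ij}|$ and choose $R>|V|M$. If $f$ has no zero, Brouwer's theorem on $[-R,R]^V$ gives a point with

$$p=R\,f(p)/\|f(p)\|_\infty .$$

Then $f_v(p)$ has the sign of $p_v$, and some $p_v$ equals $\pm R$. Suppose it equals $R$; the other case reverses all signs below. The positive values of $p$ cut $[0,R]$ into at most $|V|$ intervals, one of which is longer than $M$. Hence there is a nonempty set $L$ of lines with $p_v>0$ on $L$ and $p_v-p_w>M$ for $v\in L$, $w\notin L$.

In $X^p$, the rows in $L$ have negative centers and the columns in $L$ have positive centers. An element is positive if only its row lies in $L$, and negative if only its column does.

Choose a length $n$ for which $T$ is defined, and take $n$ copies of every element whose row or column lies in $L$. This multiset splits into copies of the rows in $L$ and negative constant vectors. It also splits into copies of the columns in $L$ and positive constant vectors. This contradicts coherence.

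*Convergence.* Normalizing a row replaces $p_i$ by $-T((x_{ij}-p_j)_j)$, and normalizing a column replaces $p_j$ by $T((x_{ij}+p_i)_i)$. For monotone $T$ these maps are nonexpansive in the sup norm. A full sweep $\Phi$ is therefore nonexpansive, and its orbits are bounded because it has a fixed point.

By Weller's theorem [10] (see also [11]), every bounded orbit of a sup-norm nonexpansive self-map of $\mathbb R^V$ converges to a periodic orbit. Thus $\Phi^{kq}(0)\to p^0$ as $k\to\infty$, for some $q\ge1$ and some $p^0$ with $\Phi^q(p^0)=p^0$. Follow this periodic orbit one line at a time, obtaining $p^0,p^1,\dots,p^N=p^0$. Suppose that these points are not all equal.

By simultaneous Diophantine approximation, there are arbitrarily small $h>0$ for which every $p^r_v$ is within $h/8$ of $h\mathbb Z$. Round all the $p^r_v$ to $h\mathbb Z$. For small $h$ the result is a nonconstant closed sequence in which each step still changes at most one $p_v$. In each step the line concerned moves from $y+dh\mathbf 1$ to $y$, where $d$ is an integer and $|T(y)|\le h/4$.

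Divide this step into $|d|$ moves of length $h$, and record the line at the midpoint of each move. A vector recorded on a downward move has center at least $h/2-h/4>0$. Likewise, a vector recorded on an upward move has negative center.

Each element of the table performs a closed walk on $x_{ij}+h\mathbb Z$, so it crosses every midpoint equally often in the two directions. The upward and downward records therefore partition the same nonempty multiset, contradicting coherence.

Consequently every line normalization fixes $p^0$. The distance from the iterates to $p^0$ never increases and tends to zero along a subsequence, so the iterates converge. ∎

**Theorem IV.4.** For a monotone size function $s$, the following are equivalent:

1. Every positive square matrix has a balanced form.
2. For all positive vectors $u$ and $v$,
$$\min(s[u],s[v])\ \le\ s[u,v]\ \le\ \max(s[u],s[v]). \tag{7}$$
3. The iteration converges for every matrix.

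*Proof.* Eq. (7) implies coherence by induction, so Lemma IV.3 gives (2)⇒(3). The implication (3)⇒(1) is immediate.

Assume (1), and let $u$ and $v$ have lengths $k$ and $l$. Form the $(k+l)\times kl$ matrix whose column $t$ is the cyclic shift of $u$ by $t$, placed above the cyclic shift of $v$ by $t$. Each column has size $s[u,v]$, and each row has size $s[u]$ or $s[v]$. Repeating every row $kl$ times and every column $k+l$ times makes the matrix square without changing these sizes. Lemma IV.1 gives Eq. (7). ∎

Eq. (7) is the internality condition from the theory of means. A strict version of it is central to Páles's characterization of quasideviation means [12]. One size function satisfying it is $\sqrt{\max\cdot\min}$, whose iteration is the finite Diliberto-Straus algorithm [13] in multiplicative form.

## V. The Size Functions That Give a UC Inverse

**Definition V.1.** Let $J$ be $\mathbb R$ or an open half-line containing $0$. Let $\psi:J\to\mathbb R$ be continuous and strictly increasing, with $\psi(0)=0$ and with $|\psi|\to\infty$ at the finite endpoint of $J$ if there is one. The *Orlicz mean* of a positive vector $u$ is the number $\sigma>0$ satisfying

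$$\sum_i\psi\big(\log(u_i/\sigma)\big)=0. \tag{8}$$

No convexity is assumed in this use of the name. Where the left side of Eq. (8) is defined, it is continuous and strictly decreasing in $\sigma$, and it takes both signs. Hence $\sigma$ exists and is unique. It is homogeneous and strictly increasing in $u$, therefore continuous, and so defines a size function. Concatenations of null vectors are null, which together with monotonicity gives Eq. (7).

The next lemma allows a difference between scalings to be detected in the inverse.

**Lemma V.2.** Let $S=[S_1\ \ S_2]$ be real, let $D$ be positive diagonal, and let $E=\operatorname{diag}(\tau I,I)$ conformally, with $\tau>0$ and $\tau\ne1$. If $E(DSE)^{-P}D=S^{-P}$, then

$$\operatorname{rank}S=\operatorname{rank}S_1+\operatorname{rank}S_2 .$$

*Proof.* Put $\Pi=S^{-P}S$. Both $\Pi$ and $(DSE)^{-P}(DSE)=E^{-1}\Pi E$ are symmetric, so $E^2$ commutes with $\Pi$. Hence $\ker S=\ker\Pi$ is invariant under $E^2$ and equals $\ker S_1\oplus\ker S_2$. Counting dimensions finishes the proof. ∎

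**Theorem V.3.** For a size function $s$ as in Definition II.2, the following are equivalent:

1. Every real matrix has exactly one balanced form.
2. The iteration converges for every real matrix, and $A^{-s}$ is unit consistent.
3. The function $s$ is an Orlicz mean.

In that case (1) and (2) also hold for complex matrices.

*Proof.* Assume (3). Theorem IV.4 gives convergence and Lemma III.1 gives uniqueness. Unit consistency then follows as in [1].

Specifically, two pairs $(D,E)$ that balance $A$ differ, on each nonzero component, by a factor $c$ on the rows and $1/c$ on the columns. The Moore-Penrose inverse has the transposed block structure and vanishes on the lines corresponding to zero lines. Thus Eq. (2) does not depend on the pair.

Write $D_0=|D_0|U_1$ and $E_0=|E_0|U_2$, with $U_1,U_2$ diagonal unitary. The pair $(D|D_0|^{-1},|E_0|^{-1}E)$ scales $D_0AE_0$ to the balanced matrix $U_1(DAE)U_2$. Unitary consistency of the Moore-Penrose inverse gives Eq. (3).

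Now assume either (1) or (2).

*Strict monotonicity.* Suppose that $s[u,a]=s[u,b]$ for a positive vector $u$ of length $k\ge1$ and distinct $a,b>0$. Rescale so that the common value is one. Let $P$ be the circulant matrix of $u$, and set

$$S=\left[\begin{array}{cc|cc}P&-P&aI&aI\\ bI&bI&P&P\end{array}\right].$$

This matrix is balanced. So is the different matrix obtained by interchanging $a$ and $b$, which is $DSE$ for

$$D=\operatorname{diag}\big(\tfrac baI_k,\ I_k\big),\qquad E=\operatorname{diag}\big(\tfrac abI_{2k},\ I_{2k}\big).$$

This contradicts (1). The iteration leaves both matrices unchanged, so (2) would imply $E(DSE)^{-P}D=S^{-P}$. But the two halves of $S$ have ranks $k+\operatorname{rank}P$ and $k$, while $S$ has only $2k$ rows. This contradicts Lemma V.2.

Thus $s[u,b]-s[u,a]$ never vanishes on the connected set where $u>0$ and $0<a<b$. For each length it therefore has constant sign. A negative sign would make $s$ decreasing in every argument, contrary to homogeneity. Hence $s$ is strictly monotone.

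*Additivity.* Apply Corollary III.6 with $n=k!$ for each $k\ge3$. This gives a function $\psi_k$ on the interval $J_k$ of elements of null vectors of length $k!$. Invariance under repetition shows that $J_k\subseteq J_{k+1}$, and that $\psi_{k+1}$ also describes the null vectors of length $k!$. By uniqueness, the functions can be rescaled so that each extends its predecessor.

They define a continuous strictly increasing $\psi$ on $J=\bigcup J_k$. By repetition again, a vector $x$ of any length is null exactly when its elements lie in $J$ and $\sum\psi(x_i)=0$.

*Endpoints.* Every pair $(0,d)$ has a null translate, so $J$ is unbounded. Suppose that $J=(-\infty,b)$ and $\psi\le C$. The null translate of the $n$-vector $(b+1,0,\dots,0)$ has $n-1$ elements below $-1$. Therefore $0\le C+(n-1)\psi(-1)$, which is false for large $n$. A finite lower endpoint is treated in the same way. Hence $\psi$ satisfies Definition V.1. ∎

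**Corollary V.4.** No size function with $\lim_{t\downarrow0}s[1,t]=s[1,0]$ gives a UC inverse by Eq. (2). In particular, $s_{a,b}$ fails for all $a,b>0$.

*Proof.* Since $s[1,0]=s[1,1]=1$, the continuous function $t\mapsto s[1,t]$ is not injective on $(0,1)$. The preceding proof then supplies two balanced matrices that violate Eq. (3). ∎

## VI. UC Example: Kronecker Products

Zhang and Uhlmann [14] showed that the inverse obtained from $s_\times$ distributes over Kronecker products. This requirement reduces the Orlicz means to a two-parameter family. The same family arises, from axioms on statistics of independent sums, in work of Mu, Pomatto, Strack and Tamuz [15].

**Theorem VI.1.** An Orlicz mean $s$ satisfies

$$(A\otimes B)^{-s}=A^{-s}\otimes B^{-s} \tag{9}$$

for all real $A$ and $B$ if and only if $s=s_\times$, or $s=s_{a,b}$ with $b>0$ and $a\le0\le a+b$.

*Proof.* The listed functions are the Orlicz means with $\psi(t)=t$ and $\psi(t)=e^{(a+b)t}-e^{at}$. They satisfy $s[u\otimes v]=s[u]s[v]$, so Kronecker products of balanced matrices are balanced. Eq. (9) follows from the same identity for the Moore-Penrose inverse.

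Conversely, assume Eq. (9). Let $u$ and $v$ be positive vectors of size one, with circulant matrices $P$ and $Q$. Both $[P\ \ I]$ and $Q$ are balanced. Their Kronecker product

$$S=[\,P\otimes Q\ \ \ I\otimes Q\,]$$

therefore satisfies $S^{-s}=S^{-P}$. Also $SE$ is balanced for $E=\operatorname{diag}(\tau I,I)$ and $\tau=1/s[u\otimes v]$. The left half of $S$ is nonzero and has its range inside that of the right half. Lemma V.2 thus forces $\tau=1$.

In logarithms, $(x_i+y_j)_{i,j}$ is null whenever $x$ and $y$ are. Every $t\in J$ occurs in a null vector, together with $k$ copies of $\psi^{-1}(-\psi(t)/k)$ for large $k$. Hence $J+J\subseteq J$, and $J=\mathbb R$.

Next, any continuous function $h$ that sums to zero on all null vectors is a multiple of $\psi$. Indeed, $\theta=h\circ\psi^{-1}$ sums to zero on all zero-sum lists in its domain. It is therefore additive near $0$, hence linear there. The identity $\theta(t)=-k\,\theta(-t/k)$ for large $k$ makes it linear everywhere.

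For null $y$, apply this observation to $t\mapsto\sum_j\psi(t+y_j)$, obtaining

$$\sum_j\psi(t+y_j)=\frac{\psi(t)}{\psi(1)}\sum_j\psi(1+y_j).$$

For fixed $t$, the observation now applies to $w\mapsto\psi(t+w)-\psi(t)\psi(1+w)/\psi(1)$. Thus every translate of $\psi$ lies in the span of $\psi$ and $\psi(1+\cdot)$.

Translation acts on this span as a continuous one-parameter group of matrices of order at most two. Since $\psi(0)=0$, it follows that $\psi$ is a multiple of

$$e^{\alpha t}-e^{\beta t}\ \ (\alpha>\beta),\qquad te^{\alpha t},\qquad\text{or}\qquad e^{\alpha t}\sin\beta t .$$

A strictly increasing function that vanishes at $0$ has no other zero and does not tend to zero at either infinity. This leaves $\alpha\ge0\ge\beta$ in the first case and $\alpha=0$ in the second. ∎

## VII. Scaling Example: Ky Fan Norms

The Ky Fan norm $\|u\|_{(k)}$ is the sum of the $k$ largest magnitudes in $u\in\mathbb R^n$. For $k<n$ it is not strictly monotone, and the conclusion of Corollary III.6 can fail. Section IV nevertheless settles every case.

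**Theorem VII.1.** Let $1\le k\le n$. Every positive $n\times n$ matrix can be scaled so that all its lines have unit Ky Fan $k$-norm if and only if $k\in\{1,2,n\}$.

*Proof.* A constant factor in the norm is immaterial. The cases $k=1$ and $k=n$ follow from Theorem IV.4 for the maximum and the arithmetic mean.

For $k=2$, it suffices to show that the center of $\|u\|_{(2)}/2$ is coherent. Put $w(t)=1/(1+e^{-K(t-1)})$ with $K>0$, so that $w(t)+w(2-t)=1$. Order the elements as $u_1\ge u_2\ge\cdots$.

If $u_1+u_2>2$, then $\sum w(u_i)>1$. If $u_1+u_2<2$, then $u_2<\min(1,2-u_1)$, so $w(u_2)/w(2-u_1)\to0$ as $K\to\infty$. For large $K$ this gives

$$\sum_iw(u_i)\le1-w(2-u_1)+(n-1)w(u_2)<1 .$$

Two partitions violating coherence would contain the same number $q$ of vectors. For large $K$, their common total weight would be both greater and less than $q$.

For $3\le k<n$, define a matrix by $a_{ii}=(n-i)/n$ and $a_{i,i+1}=i/n$ for $i<n$. Let its last row be constant and equal to $1/k$, and let all other elements be zero. Every row has norm $1$. Every column has at most three nonzero elements and has norm $1-1/n+1/k>1$. Replacing the zeros by a small positive number preserves the strict inequality between row and column norms. Lemma IV.1 then excludes a balanced form. ∎

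## VIII. Discussion

For size functions continuous on positive vectors, the choice available to a designer can be summarized as follows:

1. A monotone size function always produces a finite scaling exactly when it satisfies Eq. (7).
2. A size function gives a UC inverse exactly when it is an Orlicz mean. It is then necessarily discontinuous at zero elements.
3. That inverse respects Kronecker products exactly for $s_\times$ and for $s_{a,b}$ with $a\le0\le a+b$ and $b>0$.

Theorem III.5 applies independently of generalized inverses. Under its hypotheses, an always-solvable scaling problem is the minimization of a separable convex function of the logarithms of the elements, even though no objective function appears in its statement.

Some cases remain unclassified. These include size functions that are discontinuous on positive vectors, and nonmonotone size functions for which only convergence is required. Gauges of one fixed length that are monotone but not strictly monotone are also not classified here. Theorem VII.1 shows that such a classification must include further examples.

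## Appendix: Uniqueness of Charts

Let $\psi$ and $\tilde\psi$ be charts at $X\in\mathcal B$. Subtracting elements of $\mathcal Z$, assume that both vanish at $X$. The functions $\theta_{ij}=\tilde\psi_{ij}\circ\psi_{ij}^{-1}$ are continuous and strictly increasing near $0$, and they vanish at $0$. Applied elementwise, they send every sufficiently small member of $\mathcal Z$ into $\mathcal Z$.

Choose a row $i$ and distinct columns $j,k,l$. Place $(a,b,-a-b)$ in these positions, its negative in the same columns of another row, and zeros elsewhere. This table lies in $\mathcal Z$, so for small $a$ and $b$,

$$\theta_{ij}(a)+\theta_{ik}(b)+\theta_{il}(-a-b)=0 .$$

Setting $b=0$ and then $a=0$ gives $\theta_{ij}(t)=\theta_{ik}(t)=-\theta_{il}(-t)$. Hence $\theta_{ij}(a+b)=\theta_{ij}(a)+\theta_{ij}(b)$ near $0$. By continuity, $\theta_{ij}(t)=c_{ij}t$ there, with $c_{ij}>0$ independent of $j$. The same argument for columns shows that $c_{ij}$ is independent of $i$.

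Restoring the subtracted constants gives $\tilde\psi=c\psi+Z$ near $X$. The pair $(c,Z)$ is unique because $\psi$ maps neighborhoods of $X$ in $\mathcal B$ onto neighborhoods in $\mathcal Z$. ∎
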